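\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amsfonts,amssymb,amsthm}
\usepackage{cite}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}

\def\wt{\widetilde}
\def\R{\mathbb R}
\def\E{\mathbb E}
\def\Pb{\mathbb P}
\def\Sb{\mathbb S}
\def\1{\mathbf 1}
\newcommand{\Fc}{\mathcal F}
\newcommand{\Rc}{\mathcal R}
\newcommand{\BS}{\Phi_{\mathrm{BS}}}

\begin{document}

\title{Ergodicity of retransmission buffers in noise-limited and one-dimensional Poisson-Voronoi networks}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Consider a static Poisson-Voronoi downlink with Rayleigh fading, where each link buffers its failed transmissions and disturbs other cells whenever it is busy. Kaj and Morozova proved strong ergodicity for a one-buffer mean-field approximation of this system. We show that the infinite network itself converges to a limit law which does not depend on the initial state, in two regimes: in any dimension, for power-law path loss and noise above an explicit level, and on the line, for path loss exponent above two and any noise. In both regimes the data rate, the SINR threshold and the buffer size, finite or infinite, are arbitrary. The technique is to absorb worst-case interference into a rearrangement of the Poisson users. For finite buffers we also find the law of a typical link in a limit of sparse users and slowly decaying path loss, provided a balance equation has a unique solution.
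\end{abstract}

\section{Introduction}

Kaj and Morozova \cite{KM2023} have proposed a slotted time model for downlink traffic in a Poisson-Voronoi network, where a failed transmission waits for another attempt in a buffer of size $K$. Their main theorem states that, for finite $K$, the buffer of a marked link is strongly ergodic with a limit law of truncated geometric type. The theorem concerns an approximation. Interfering links are switched on independently with a common probability, and the success probability is averaged over node positions before it enters the dynamics, so that a single birth-death chain remains. In the network itself the nodes never move, and backlog on one link causes failures, hence backlog, on the others. The approximation does not tell whether this infinite system of coupled buffers forgets its initial state. That is the question we take up here.

Coverage in the Poisson downlink with all stations transmitting was computed in \cite{ABG2011}, and the work on queues in such networks is surveyed in \cite{LSHHJ2021}. One line of research bounds the network by dominant and favorable systems in which the queues decouple \cite{ZHQZ2016}. Another assumes independent activities and solves a fixed point equation for the distribution of the link success probabilities \cite{YQ2018,YQP2020}. Rigorous results for cellular queues, such as the latency guarantees in \cite{FB2023} and the association inequalities in \cite{MS2026}, let the interferers transmit regardless of their buffers. For the interference queueing networks of \cite{SBF2019,BS2020} the interaction is treated exactly, by methods which use the symmetry of a lattice. There, bounded initial states lead to the minimal stationary regime while some unbounded ones make the queues diverge. We are not aware of an earlier ergodicity theorem for interacting buffers in a static Poisson cellular network.

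\subsection{Interacting buffers in a static geometry}

We keep the ingredients of \cite{KM2023}: Poisson base stations and users in $\R^d$ with $w$ users per cell on average, Rayleigh fading of mean $1/\mu$, noise power $\sigma^2$, path loss exponent $\beta=\delta d>d$, data rate $p$ and threshold $T$. Theorem~\ref{thm:main} shows that, for almost every placement of the nodes, the joint law of all buffers has a limit which is the same for all initial states, in each of two cases. In the first case the attenuation is a pure power law and
\begin{equation}\label{eq:gamma}
 \gamma=\frac{\delta}{\delta-1}\,w\,\Big(\frac{2}{\mu\sigma^2}\Big)^{1/\delta}
\end{equation}
is less than one. In the second case $d=1$ and $\beta>2$, with no condition on the other parameters. Neither case restricts $p$, $T$ or $K$. For finite $K$ we obtain strong ergodicity on every finite set of links. For $K=\infty$ the links split into stable and unstable ones, and the split does not depend on the initial backlog.

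Theorem~\ref{thm:mf} concerns the form of the limit law for finite $K$, as $\delta\downarrow1$ with $w$ proportional to $\delta-1$. If the relevant balance equation has a unique solution, then the typical buffer has a mixture of the distributions found in \cite{KM2023}. The approximate chain of \cite{KM2023} is ergodic for all parameter values, and we do not reach that generality for the network. In particular, ergodicity in the plane without noise, or with bounded attenuation, is not settled here.

A Poisson network contains arbitrarily dense clusters, and long buffers relax slowly, so we avoid estimating the speed of the dynamics. We declare all links outside a window permanently busy, and show that this does no more harm than a change in the user configuration which hardly affects its distribution. The idea that frozen disorder can outweigh a boundary condition comes from equilibrium statistical mechanics \cite{IM1975,AW1990}. Percolation arguments for uniqueness appear in \cite{BM1994,CJN2018} and, for disordered spin dynamics, in \cite{GM1996}. No free energy or reversibility is available to us. Instead we use an exploration modeled on Sellke's construction of an epidemic \cite{S1983}, along with standard monotone couplings \cite{L1962,L1985}.

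\section{Network model}

\subsection{Cells, links and attenuation}

Base stations $\BS$ and users $\Phi$ are independent Poisson processes in $\R^d$ with intensities $\lambda_1$ and $\lambda_0=w\lambda_1$. The reference distance of \cite{KM2023} is taken as unit of length, which means that the measure $m(dy)=\lambda_1\,dy$ gives mass $r^d$ to a ball of radius $r$. For $y\in\R^d$ let $X(y)$ be the nearest station and put $r(y)=|y-X(y)|$. Then $r(y)^d$ is standard exponential. The Voronoi cells are bounded and, by the Borel-Cantelli lemma, $r(y)=o(|y|)$ as $|y|\to\infty$, almost surely. A user $y\in\Phi$ is identified with the link from $X(y)$ to $y$. We refer to \cite{LP2018} for the basic properties of Poisson processes and Palm distributions.

The attenuation function is
\[
 a(r)=\frac{1+\kappa}{r^\beta+\kappa},\qquad \kappa\ge0,\quad \delta=\beta/d>1.
\]
Throughout, $0<p<1$, $T>0$, $1\le K\le\infty$, and $s=\mu\sigma^2\ge0$.

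\subsection{Signal to interference and noise ratio}

Link $y$ holds $B_n^y$ signals at the end of slot $n$. An initial state is any family $b=(b_y)_{y\in\Phi}$ of finite integers with $0\le b_y\le K$. It may be unbounded and may depend on the node positions. Arrivals are i.i.d.\ variables $A_n^y\sim\mathrm{Bin}(1,p)$, and
\[
 Q_n^y=\1_{\{B_{n-1}^y+A_n^y\ge1\}}
\]
indicates that the link is busy. The signal of link $y'$ reaches user $y$ with fading $S_n^{y',y}\sim\mathrm{Exp}(\mu)$, independently over pairs and slots. Only links of other cells interfere, so
\begin{align*}
 \mathrm{SINR}_n^y&=\frac{S_n^{y,y}a(r(y))}{\sigma^2+\mathcal I_n^y},\\
 \mathcal I_n^y&=\sum_{y':\,X(y')\ne X(y)}Q_n^{y'}S_n^{y',y}a(|y-X(y')|).
\end{align*}
With $Z_n^y=\1_{\{\mathrm{SINR}_n^y>T\}}$, every link follows the buffer recursion of \cite{KM2023}, which can be written
\begin{equation}\label{eq:rec}
 B_n^y=\big(\min(B_{n-1}^y+A_n^y,K)-Z_n^y\big)^+ .
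\end{equation}
In contrast to the approximation in \cite{KM2023}, the $Q_n^{y'}$ are the true activities and the interference comes from the true stations. Given the nodes, $B_n=(B_n^y)_{y\in\Phi}$ is a Markov chain. We write $P_b$ and $E_b$ for its law and expectation from state $b$, whereas $\Pb$ and $\E$ include the node positions.

\subsection{Conditional coverage probability}

For a position $y$ and a station $z$ put
\begin{align*}
 h(y)&=sT/a(r(y)),\\
 J(y,z)&=\ln\Big(1+\frac{T\,a(|y-z|)}{a(r(y))}\Big)\1_{\{z\ne X(y)\}}.
\end{align*}
Since $\beta>d$ and $r(y')=o(|y'|)$, the sums $\sum_{y'\in\Phi}J(y,X(y'))$ are almost surely finite.

\begin{lemma}\label{lem:cov}
Given the nodes, the past, and the arrivals in slot $n$, the variables $Z_n^y$, $y\in\Phi$, are independent with means $e^{-H_n^y}$, where
\begin{equation}\label{eq:H}
 H_n^y=h(y)+\sum_{y'\in\Phi}J(y,X(y'))\,Q_n^{y'}.
\end{equation}
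\end{lemma}

\begin{proof}
Different receivers use different fading variables. Integration over $S_n^{y,y}$ gives $\exp\{-\mu T(\sigma^2+\mathcal I_n^y)/a(r(y))\}$. Integration over $S_n^{y',y}$ then gives a factor $e^{-J(y,X(y'))}$ for each busy $y'$.
\end{proof}

From now on we take $Z_n^y=\1_{\{\eta_n^y>H_n^y\}}$ with i.i.d.\ standard exponential variables $\eta_n^y$. If the $A_n^y$ and $\eta_n^y$ are held fixed, induction on $n$ shows that all buffers are increasing functions of the initial state and of the coefficients in (\ref{eq:H}). We refer to this as \emph{monotonicity}. Increasing is meant in the weak sense, and $\preceq$ denotes stochastic order.

\section{Ergodicity and performance measures}

We first enclose all possible limits of $(B_n)$ between two laws $\Pi^-$ and $\Pi^+$, built from finite subnetworks. Next we compare these laws, with one method for each of the two regimes. The main theorem and the performance measures then follow.

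\subsection{Finite subnetworks}

Let $\Sb=\{0,\dots,K\}$, where for $K=\infty$ the point $\infty$ is included so that $\Sb$ is compact. Weak convergence on a product of copies of $\Sb$ is determined by the increasing continuous functions of finitely many coordinates, which we call test functions.

Fix the stations. Given a finite set $\Lambda$ of user positions and a function $g:\Lambda\to[0,\infty)$, the \emph{network $(\Lambda,g)$} is defined by (\ref{eq:rec}) with
\[
 H_n^y=h(y)+g(y)+\sum_{y'\in\Lambda}J(y,X(y'))\,Q_n^{y'},\quad y\in\Lambda.
\]

\begin{lemma}\label{lem:finite}
Started empty, the network $(\Lambda,g)$ converges weakly to a law $\Pi_{\Lambda,g}$ on $\Sb^\Lambda$. If $g>0$, it has the same limit from every initial state.
\end{lemma}

\begin{proof}
Let $M$ be the transition operator and $f$ a test function. By monotonicity $M^nf(0)$ increases in $n$, which gives the first claim. Let $b$ be an initial state and $k=\max_y b_y$. If $g>0$ then, with some probability $\epsilon>0$, every link has an arrival and a failure in each of the first $k$ slots. In that event $B_k\ge b$. Hence
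\[
 M^{n+k}f(0)\ge\epsilon M^nf(b)+(1-\epsilon)M^nf(0).
\]
Thus the nonnegative difference $M^nf(b)-M^nf(0)$ is at most $(M^{n+k}f(0)-M^nf(0))/\epsilon$, which tends to zero.
\end{proof}

For finite $\Lambda\subset\Phi$ put
\[
 g_\Lambda(y)=\sum_{y'\in\Phi\setminus\Lambda}J(y,X(y'))\in(0,\infty).
\]
The law $\Pi_\Lambda^-=\Pi_{\Lambda,0}$ corresponds to silent links outside $\Lambda$, and $\Pi_\Lambda^+=\Pi_{\Lambda,g_\Lambda}$ to permanently busy ones. If $\Lambda\subset\Lambda'$ then, by monotonicity,
\[
 \Pi_\Lambda^-\preceq\Pi_{\Lambda'}^-\preceq\Pi_{\Lambda'}^+\preceq\Pi_\Lambda^+
\]
on the coordinates in $\Lambda$. Hence there are weak limits $\Pi^-\preceq\Pi^+$ on $\Sb^\Phi$ as $\Lambda\uparrow\Phi$. They do not depend on the exhausting sequence, and so they commute with translations of the nodes.

On $\Lambda$, the full network lies between $(\Lambda,0)$ started empty and $(\Lambda,g_\Lambda)$ started from $b$. Lemma~\ref{lem:finite} therefore gives
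\begin{equation}\label{eq:sandwich}
 \Pi^-f\le\varliminf_{n}E_bf(B_n)\le\varlimsup_{n}E_bf(B_n)\le\Pi^+f
\end{equation}
for all initial states $b$ and test functions $f$.

To measure the gap, let $\varphi(k)=1-2^{-k}$ and
\[
 \varphi^\pm(y)=\Pi^\pm[\varphi(b_y)],\qquad
 \Sigma(\Lambda)=\sum_{y\in\Lambda}\Pi_{\Lambda,0}[\varphi(b_y)].
\]
The functional $\Sigma$ is defined for any finite set of positions and increases when points are added. For finite $\Lambda\subset\Phi$,
\begin{equation}\label{eq:Sigma}
 \Sigma(\Lambda)\le\sum_{y\in\Lambda}\varphi^-(y).
\end{equation}
Our aim is to bound sums of $\varphi^+$ from above by $\Sigma$, evaluated at a different configuration of users.

\subsection{Trading interference for link length}

In this subsection $\kappa=0$ and $s>0$. A user who moves away from its station suffers more from noise. We use this loss to imitate a set of permanently busy interferers.

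A \emph{ray} $\xi=(x,e)$ consists of a station $x$ and a unit vector $e$. Up to a null set, every point of $\R^d$ has a unique representation
\[
 y_\xi(v)=x+v^{1/d}e,\qquad 0<v<\bar v(\xi),
\]
where $\bar v(\xi)$ marks the boundary of the cell of $x$. In these coordinates $m(dy)=d\xi\,dv$, where $d\xi$ is counting measure in $x$ times uniform probability in $e$. Put $u_0=(2/s)^{1/\delta}$ and
\begin{align*}
 G(u)&=\frac{\max(u,u_0)^{-\delta}}{\delta s},\qquad \Gamma(u)=G(u)+u|G'(u)|,\\
 \chi(y)&=\1_{\{|y|^d\le u_0\}}+\Gamma(|y|^d).
\end{align*}
For a station $z$ and a set $I$ of users, define the displacements
\[
 t_z(\xi)=\int_0^{\bar v(\xi)}\Gamma(|y_\xi(v)-z|^d)\,dv,\qquad
 t_I=\sum_{y'\in I}t_{X(y')}.
\]
The region $\Rc(I)$ \emph{claimed} by $I$ is the union of the balls $\{y:|y-X(y')|^d\le u_0\}$, $y'\in I$, and the layer
\[
 \{y_\xi(v):v+t_I(\xi)\ge\bar v(\xi)\}
\]
along the cell boundaries. Outside $\Rc(I)$ we define
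\[
 \theta_I\,y_\xi(v)=y_\xi(v+t_I(\xi)).
\]
This map is a translation in $v$ on each ray. Hence it is injective, preserves $m$, and keeps every point in its cell.

\begin{lemma}\label{lem:shift}
1) For $y\notin\Rc(I)$ and every station $z$,
\[
 h(\theta_Iy)\ge h(y)+\sum_{y'\in I}J(y,X(y')),\quad J(\theta_Iy,z)\ge J(y,z).
\]

\noindent
2) If $I\subset I'$ and $W$ is a union of cells, then $\Rc(I)\subset\Rc(I')$ and
\[
 m\big(W\cap\Rc(I')\setminus\Rc(I)\big)\le\sum_{y'\in I'\setminus I}\int_W\chi(y-X(y'))\,m(dy).
\]
Moreover $w\int\chi\,dm=\gamma$, with $\gamma$ as in (\ref{eq:gamma}).
\end{lemma}

\begin{proof}
Fix a ray $\xi=(x,e)$ and a station $z\ne x$. (For $z=x$ the function $J(\cdot,z)$ vanishes on the ray.) Write $y=y_\xi(v)$ and $u(v)=|y-z|^d$. Along the ray, $|y-z|$ changes at most as fast as $|y-x|$. Since $x$ is the nearest station,
\begin{equation}\label{eq:elastic}
 \frac{v|u'(v)|}{u(v)}\le\frac{|y-x|}{|y-z|}\le1.
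\end{equation}
Thus $v/u(v)$ is increasing, and so is $J(y,z)=\ln(1+T(v/u(v))^\delta)$. This is the second inequality in 1).

By (\ref{eq:elastic}) the derivative of $vG(u(v))$ is at most $\Gamma(u(v))$, so $vG(u(v))\le t_z(\xi)$. If $u(v)>u_0$, it follows that
\[
 J(y,z)\le Tv^\delta u(v)^{-\delta}=\delta sTv^{\delta}G(u(v))\le\delta sTv^{\delta-1}t_z(\xi).
\]
For $y\notin\Rc(I)$ we may sum this over $z=X(y')$, $y'\in I$. On the other hand $h(y)=sTv^\delta$ is convex in $v$, so
\[
 h(\theta_Iy)-h(y)\ge\delta sTv^{\delta-1}t_I(\xi).
\]
This proves 1).

On ray $\xi$ the layer has length $\min(t_I(\xi),\bar v(\xi))$, which grows by at most $t_{I'\setminus I}(\xi)$ when $I$ is replaced by $I'$. The integral of $t_z$ over the rays of $W$ equals $\int_W\Gamma(|y-z|^d)\,m(dy)$. Adding the new balls gives the bound in 2). Finally, $\Gamma=G(u_0)$ on $(0,u_0)$ and $\Gamma=(1+\delta)G$ on $(u_0,\infty)$. Since $u_0^{-\delta}=s/2$,
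\[
 \int\chi\,dm=u_0+\frac{u_0^{1-\delta}}{\delta s}\Big(1+\frac{\delta+1}{\delta-1}\Big)=\frac{\delta u_0}{\delta-1}.\qedhere
\]
\end{proof}

Users in the claimed region are not moved. We declare them permanently busy as well, and they claim further territory. By part 2), each of them adds at most $\gamma$ new users on average, wherever the stations are.

\begin{lemma}\label{lem:cascade}
If $\kappa=0$, $s>0$ and $\gamma<1$, then almost surely $\varphi^+(y)=\varphi^-(y)$ for all $y\in\Phi$.
\end{lemma}

\begin{proof}
Let $W$ be the union of the cells whose stations lie in the cube $D_L=[0,L]^d$. Put $I_0=\Phi\setminus W$, $R_0=\emptyset$, and for $k\ge0$
\[
 R_{k+1}=W\cap\Rc(I_k),\qquad I_{k+1}=I_0\cup(\Phi\cap R_{k+1}).
\]
Both sequences increase. Let $N_k$ be the number of points in $I_k\setminus I_{k-1}$ and let $\Fc_k$ be generated by $\BS,I_0,\dots,I_k$.

Given $\Fc_k$, the users in $W\setminus R_k$ form a Poisson process with intensity measure $wm$. This is clear for $k=0$. It passes from $k$ to $k+1$ because $R_{k+1}$ is $\Fc_k$-measurable, and $\Fc_{k+1}$ reveals only the points in $R_{k+1}\setminus R_k$. By Lemma~\ref{lem:shift}, for $k\ge1$,
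\[
 \E[N_{k+1}|\Fc_k]=w\,m(R_{k+1}\setminus R_k)\le\gamma N_k.
\]
Hence $N=\sum_{k\ge1}N_k$ satisfies
\begin{equation}\label{eq:N}
 \E[N]\le w\,\E[m(R_1)]/(1-\gamma).
\end{equation}

Let $\tau$ be the first $k\ge1$ with $N_k=0$, which is a finite stopping time. Put $I=I_\tau$ and $\Lambda=\Phi\setminus I$. Since $I_\tau=I_{\tau-1}$ we have $R_\tau=W\cap\Rc(I)$. So, given $\Fc_\tau$, the set $\Lambda$ is Poisson on $W\setminus\Rc(I)$. Its image $\theta_I\Lambda$ is then Poisson on the subset $\theta_I(W\setminus\Rc(I))$ of $W$, still with intensity measure $wm$. Add a conditionally independent Poisson process of the same intensity on the rest of $W$, and call the union $\Lambda'$. Given $\BS$, the set $\Lambda'$ has the same law as $\Phi\cap W$.

Match each $y\in\Lambda$ with $\theta_Iy$, which has the same station. By Lemma~\ref{lem:shift}, every coefficient of the network $(\Lambda,g_\Lambda)$ is at most the corresponding coefficient of $(\theta_I\Lambda,0)$. Monotonicity gives
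\[
 \sum_{y\in\Lambda}\varphi^+(y)\le\sum_{y\in\Lambda}\Pi_\Lambda^+[\varphi(b_y)]\le\Sigma(\theta_I\Lambda)\le\Sigma(\Lambda').
\]
There are $N$ other users in $W$, and $\E[\Sigma(\Lambda')]=\E[\Sigma(\Phi\cap W)]\le\lambda_0L^d$. Using (\ref{eq:Sigma}) we obtain
\begin{equation}\label{eq:gap}
 \E\sum_{y\in\Phi:\,X(y)\in D_L}\big(\varphi^+(y)-\varphi^-(y)\big)\le\E[N].
\end{equation}
By stationarity the left side is a constant multiple of $L^d$, and its terms are nonnegative. In view of (\ref{eq:N}) it remains to prove $\E[m(R_1)]=o(L^d)$.

Stationarity also shows that, for Borel sets $D$ and $D'$,
\[
 \E\sum_{y':\,X(y')\in D}\int\1_{\{X(y)-X(y')\in D'\}}\chi(y-X(y'))\,m(dy)
\]
equals $|D|\,m_0(D')$ for some measure $m_0$. The stations in $D$ serve $\lambda_0|D|$ users on average, so $m_0$ has finite mass $\lambda_0\int\chi\,dm$. Part 2) of Lemma~\ref{lem:shift}, applied to $\emptyset\subset I_0$, gives
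\[
 \E[m(R_1)]\le\int|(D_L-x)\setminus D_L|\,m_0(dx).
\]
The integrand is at most $L^d$, and it is $O(L^{d-1})$ for fixed $x$. Dominated convergence completes the proof.
\end{proof}

\subsection{Trading interference for additional users}

If $s=0$ or $\kappa>0$, Lemma~\ref{lem:shift} is not available. A weak permanent disturbance can then be imitated by additional users, even though these are busy only part of the time.

\begin{lemma}\label{lem:helper}
Let $\Lambda$ and $\Psi$ be disjoint finite sets of positions and let $\sum_{y\in\Lambda}g(y)\le p/4$. Suppose that each $y\in\Lambda$ has a partner $j(y)\in\Psi$ such that
\begin{equation}\label{eq:partner}
 1-e^{-J(y,X(j(y)))}\ge2g(y)/p.
\end{equation}
Then $\Pi_{\Lambda,g}\preceq\Pi_{\Lambda\cup\Psi,0}$ on the coordinates in $\Lambda$.
\end{lemma}

\begin{proof}
The success probability is a product, so the network $(\Lambda\cup\Psi,0)$ can be realized as follows. Each busy $j\in\Psi$ \emph{hits} each $y\in\Lambda$ independently with probability $1-e^{-J(y,X(j))}$. Link $y$ succeeds if it is not hit and passes the test of the network $(\Lambda,0)$.

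Removing hits lowers the buffers in $\Lambda$. We keep only hits on $y$ by $j(y)$, only in slots where $j(y)$ has an arrival, and thin them to probability $2g(y)/p$. The resulting vectors of hit indicators are i.i.d.\ over slots and independent of the variables that drive $\Lambda$.

Reveal the indicators of one slot in a fixed order. Suppose that $y$ is next, and consider the conditional probability that $j(y)$ has an arrival. It equals one if $j(y)$ has already been seen to hit. Otherwise, by Bayes' formula, it is at least
\[
 p\prod_{y'\in\Lambda}\big(1-2g(y')/p\big)\ge p/2.
\]
So $y$ is hit with conditional probability at least $g(y)\ge1-e^{-g(y)}$. The hits therefore dominate independent hits with probabilities $1-e^{-g(y)}$, and the latter produce the network $(\Lambda,g)$.
\end{proof}

\begin{lemma}\label{lem:line}
If $d=1$ and $\beta>2$, then almost surely $\varphi^+(y)=\varphi^-(y)$ for all $y\in\Phi$.
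\end{lemma}

\begin{proof}
Choose $1/2<\alpha<\alpha'<1-1/\beta$. For $L\ge4R$ let $W=[0,L]$ and $W_R=[R,L-R]$, and let $\ell(y)$ be the distance from $y\in\R$ to $\{0,L\}$. Let $\Psi$ be an independent Poisson process on $W$ with intensity $\lambda_0\psi$, where $\psi=(1+\ell)^{-\alpha}$. The positive constants $c_i$ below depend on neither $R$ nor $L$. Consider the following events.
\begin{itemize}
\item[(i)] $r(y)\le\max(\ell(y),R)^\alpha$ for all $y\in\R$.
\item[(ii)] For each $y\in W_R$ there is $j\in\Psi$ with $\ell(y)^{\alpha'}\le|j-y|\le3\ell(y)^{\alpha'}$.
\item[(iii)] For each $t\ge R$, at most $4\lambda_0t$ users $y'\notin W$ have $\ell(y')\le t$.
\item[(iv)] $\sum_{y\in\Phi\cap W_R}\ell(y)^{1-\beta}/a(r(y))\le R^{1-\beta/2}$.
\end{itemize}
Their probabilities tend to one as $R\to\infty$, uniformly in $L$. Indeed, a union bound over unit intervals shows that (i) and (ii) fail with probabilities at most
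\[
 c_1\sum_{k\ge0}e^{-c_2\max(k,R)^\alpha}\quad\text{and}\quad c_1\sum_{k\ge R-1}e^{-c_2k^{\alpha'-\alpha}}.
\]
The strong law of large numbers handles (iii). The sum in (iv) has mean $O(R^{2-\beta})$ because $\E[1/a(r(0))]<\infty$, so Markov's inequality applies.

Assume (i)--(iv) with $R$ large. Let $y\in\Lambda=\Phi\cap W_R$ and write $\ell=\ell(y)\ge R$. A user $y'\notin W$ has $|y-y'|\ge\ell+\ell(y')$, and then (i) gives $|y-X(y')|\ge(\ell+\ell(y'))/2$. Summing with the help of (iii),
\[
 g(y):=\sum_{y'\in\Phi\setminus W}J(y,X(y'))\le\frac{c_3\,\ell^{1-\beta}}{a(r(y))}.
\]
By (iv), $\sum_{y\in\Lambda}g(y)\le p/4$. The point $j$ in (ii) has $r(j)\le(2\ell)^\alpha$, so
\[
 r(y)\le\ell^\alpha<\ell^{\alpha'}/2\le|y-X(j)|\le4\ell^{\alpha'}.
\]
In particular $X(j)\ne X(y)$, and
\[
 1-e^{-J(y,X(j))}\ge\frac{T}{1+T}\,\frac{a(4\ell^{\alpha'})}{a(r(y))}\ge\frac{c_4\,\ell^{-\alpha'\beta}}{a(r(y))}.
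\]
Since $\alpha'\beta<\beta-1$, condition (\ref{eq:partner}) holds.

Fix $R$ so large that these estimates are valid and (i)--(iv) hold together with probability at least $1/2$. Independently of (i)--(iv), the set $W\setminus W_R$ contains no point of $\Phi$ with probability $e^{-2\lambda_0R}$. In that case $\Lambda=\Phi\cap W$ and $g=g_\Lambda$. By Lemma~\ref{lem:helper}, for all $L\ge4R$,
\begin{equation}\label{eq:positive}
 \Pb\Big(\sum_{y\in\Phi\cap W}\varphi^+(y)\le\Sigma\big((\Phi\cap W)\cup\Psi\big)\Big)\ge\frac{e^{-2\lambda_0R}}{2}.
\end{equation}

By the ergodic theorem, $L^{-1}\sum_{y\in\Phi\cap W}\varphi^\pm(y)$ converge almost surely to constants $\bar\varphi^\pm$. Suppose that $\bar\varphi^-<x<\bar\varphi^+$ for some $x$. Then $\epsilon_L=\Pb(\Sigma(\Phi\cap W)>xL)$ tends to zero, by (\ref{eq:Sigma}). The law of $(\Phi\cap W)\cup\Psi$ has density
\[
 e^{-\lambda_0\int_W\psi}\prod_{y\in\Phi\cap W}(1+\psi(y))
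\]
with respect to that of $\Phi\cap W$. The second moment of this density is $\exp\{\lambda_0\int_W\psi^2\}\le c_5$, since $\alpha>1/2$. By the Cauchy-Schwarz inequality,
\[
 \Pb\big(\Sigma((\Phi\cap W)\cup\Psi)>xL\big)\le\sqrt{c_5\epsilon_L}\to0.
\]
As $x<\bar\varphi^+$, this contradicts (\ref{eq:positive}). Hence the nonnegative marks $\varphi^+-\varphi^-$ have zero intensity, and so they vanish.
\end{proof}

\subsection{The Markov chain $(B_n)$ of the whole network}

We are now ready for the main result, which is the counterpart of \cite[Theorem 1]{KM2023} for the interacting system.

\begin{theorem}\label{thm:main}
Assume one of the following:
\begin{itemize}
\item[(a)] $d\ge1$, $\beta>d$, $\kappa=0$, $\sigma^2>0$, and $\gamma<1$ in (\ref{eq:gamma});
\item[(b)] $d=1$ and $\beta>2$, with any $\kappa\ge0$, $\sigma^2\ge0$, $w>0$.
\end{itemize}
Fix any $0<p<1$, $T>0$ and $1\le K\le\infty$. For almost every $(\BS,\Phi)$ there is a law $\Pi$ on $\Sb^\Phi$ such that $B_n$ converges weakly to $\Pi$ from every initial state.

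If $K<\infty$, then $\Pi$ is the unique stationary distribution, and for each finite $\Lambda\subset\Phi$ the marginals on $\Lambda$ satisfy
\begin{equation}\label{eq:strong}
 \lim_{n\to\infty}\sup_b\,d_{TV}\big(P_b(B_n|_\Lambda\in\cdot\,),\Pi|_\Lambda\big)=0.
\end{equation}
If $K=\infty$, then $\Pi(b_y=\infty)\in\{0,1\}$ for every link $y$.
\end{theorem}

\begin{proof}
Since $\Pi^-\preceq\Pi^+$, Strassen's theorem provides a coupling with $b^-\le b^+$. By Lemma~\ref{lem:cascade} or Lemma~\ref{lem:line}, $\varphi(b_y^+)-\varphi(b_y^-)$ has mean zero for each $y$. As $\varphi$ is strictly increasing on $\Sb$, we get $\Pi^-=\Pi^+=:\Pi$. Convergence follows from (\ref{eq:sandwich}).

Extend the driving variables $(A_n^y,\eta_n^y)$ to all $n\in\mathbb Z$, and start the network empty at time $-k$. As in \cite{L1962}, the buffers increase with $k$ to a process $(B_n^*)$, whose law at each time is $\Pi$. The exponents $H_n^y$ converge monotonically, and their limits are independent of $\eta_n^y$, hence almost surely different from it. So $B^*$ satisfies (\ref{eq:rec}), with $\infty\pm1=\infty$, and $\Pi$ is stationary. The event $\{B_n^{*y}=\infty\}$ does not depend on $n$. It is thus a shift invariant event for an i.i.d.\ sequence, and has probability zero or one.

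Let $K<\infty$, and let $E_0$ and $E_K$ refer to empty and full initial buffers. Every trajectory, including $B^*$, lies between these two extremes. The supremum in (\ref{eq:strong}) is therefore at most
\[
 \sum_{y\in\Lambda}\big(E_K[B_n^y]-E_0[B_n^y]\big),
\]
which tends to zero. Uniqueness of the stationary distribution is a consequence of (\ref{eq:strong}).
\end{proof}

\subsection{Time-averaged loss and throughput}

Let $\pi^y$ be the marginal of $\Pi$ at link $y$. For comparison, a single finite buffer with constant success probability $0<u<1$ has the stationary law $\nu(u)$ given by
\[
 \nu_k(u)=\rho^k\nu_0(u),\ \ k<K,\qquad \nu_K(u)=(1-p)\rho^K\nu_0(u),
\]
where $\rho=p(1-u)/((1-p)u)$, see \cite[Lemma 3]{KM2023}. If all other links were busy independently with probability $q$, then link $y$ would succeed with probability
\[
 U_y(q)=e^{-h(y)}\prod_{y'\in\Phi}\big(1-q+q\,e^{-J(y,X(y'))}\big).
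\]

\begin{corollary}\label{cor:kpi}
Under the assumptions of Theorem~\ref{thm:main}, the following holds for almost every $(\BS,\Phi)$ and every link $y$.

\noindent
1) Let $K<\infty$. For each initial state $b$, $P_b$-almost surely, the long-run fraction of lost arrivals is $\pi_K^y$, the throughput is $p(1-\pi_K^y)$, and the time-averaged buffer content is $\sum_kk\pi_k^y$. Moreover,
\[
 \nu(U_y(p))\preceq\pi^y\preceq\nu(U_y(1)).
\]

\noindent
2) Let $K=\infty$. Either the link is stable, meaning that $B_n^y$ has the same proper limit law from every initial state, or it is unstable, meaning that $B_n^y\to\infty$ in probability from every initial state. It is stable if $U_y(1)>p$ and unstable if $U_y(p)\le p$.
\end{corollary}

\begin{proof}
Let $K<\infty$ and let $f(B_{n-1}^y,A_n^y)$ be increasing in its first argument. Refill all buffers after every $k$ slots. This produces an upper bound which consists of i.i.d.\ blocks. The upper limit of the time averages of $f$ is therefore almost surely at most
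\[
 \frac1k\sum_{n=1}^kE_K[f(B_{n-1}^y,A_n^y)].
\]
Emptying the buffers gives a corresponding lower bound. By Theorem~\ref{thm:main}, both bounds tend to the stationary mean as $k\to\infty$. We apply this to $B_{n-1}^y$ and to the loss indicator $A_n^y\1_{\{B_{n-1}^y=K\}}$. The number of departures differs by at most $K$ from the number of accepted arrivals, which gives the throughput.

The dichotomy in 2) is the last statement of Theorem~\ref{thm:main}. The remaining claims follow from the usual comparison with decoupled systems, cf.\ \cite{ZHQZ2016}. Since $A_n^{y'}\le Q_n^{y'}\le1$, the buffer of $y$ lies between single buffers with success probabilities $U_y(p)$ and $U_y(1)$. For $K=\infty$ such a buffer is positive recurrent exactly when its success probability exceeds $p$.
\end{proof}

\section{Analysis of some cases}

\subsection{The planar network, $\beta=4$ and $\kappa=0$}

The factor $w(2/s)^{1/\delta}$ in $\gamma$ is the expected number of users who receive a given station with mean power above half the noise power. For $d=2$ and $\beta=4$, condition (a) reads
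\[
 \frac{1}{\mu\sigma^2}<\frac{1}{8w^2}.
\]
The left side is the mean signal to noise ratio at the reference distance. The bound is about $-9$ dB for $w=1$, $11$ dB for $w=0.1$, and $31$ dB for $w=0.01$. The proof of case (a) uses only that the stations are stationary and independent of the users, with bounded cells and $r(y)=o(|y|)$. Hence the same condition applies to a randomly translated hexagonal grid.

\subsection{Infinite buffers, $K=\infty$}

In case (a), stable and unstable links both have positive intensity, for every $p$. Indeed, $U_y(p)\le e^{-sTr(y)^\beta}$, so all sufficiently long links are unstable by Corollary~\ref{cor:kpi}. If the other nodes are fixed and $y$ approaches its station, then $U_y(1)\to1$ by dominated convergence. By the Mecke formula the stable links therefore have positive intensity too. No initial backlog, however fast it grows with distance, makes a stable link diverge. This differs from the lattice model of \cite[Theorem 1.7]{SBF2019}, where interference is proportional to queue length.

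\subsection{Slowly decaying attenuation, $\delta\downarrow1$}

Finally we turn to the form of the limit law. Fix $d$, $p$, $T$, $K<\infty$, $\kappa\ge0$, $s\ge0$ and $c>0$, and let
\begin{equation}\label{eq:scaling}
 \delta\downarrow1,\qquad w=c(\delta-1).
\end{equation}
The interference then comes from many distant links, which is the natural setting for a mean-field description. Put
\[
 U(v,q)=\exp\Big\{-T(\kappa+v)\Big(\frac{s}{1+\kappa}+cq\Big)\Big\}
\]
and consider the balance equation $q=F(q)$, $p\le q\le1$, where
\begin{equation}\label{eq:balance}
 F(q)=1-(1-p)\int_0^\infty\nu_0(U(v,q))\,e^{-v}\,dv.
\end{equation}
It has a solution, since $F$ is continuous with $F(p)>p$ and $F(1)<1$. Here each queue is solved before the average over links is taken, as in the approximations of \cite{YQ2018,YQP2020}. We justify this order by a coupling of the kind used for propagation of chaos \cite{Sz1991}. Let $\Pb^0$ be the Palm probability, obtained by adding a user at the origin, and write $v_y=r(y)^d$.

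\begin{theorem}\label{thm:mf}
Let $K<\infty$ and suppose that $q=F(q)$ has a unique solution $q^*$. As $n\to\infty$ and $\delta\downarrow1$ jointly, under (\ref{eq:scaling}),
\[
 \E^0\Big[\sup_b\,d_{TV}\big(P_b(B_n^0\in\cdot\,),\,\nu(U(v_0,q^*))\big)\Big]\to0.
\]
\end{theorem}

\begin{proof}
Fix $k_0\in\{0,K\}$. For $v>0$ let $\wt B_n(v)$ be a single buffer which starts at $k_0$ and has success probability $U(v,q_n)$ in slot $n$, where
\begin{align*}
 q_n(v)&=1-(1-p)\Pb(\wt B_{n-1}(v)=0),\\
 q_n&=\int_0^\infty q_n(v)\,e^{-v}\,dv.
\end{align*}
These objects do not depend on $\delta$. By induction, $q_n$ and the laws of $\wt B_n(v)$ increase in $n$ if $k_0=0$, and decrease if $k_0=K$. If $q=\lim q_n$, the limit law is stationary for success probability $U(v,q)$, and so equals $\nu(U(v,q))$. Hence $q=F(q)$, that is, $q=q^*$.

Start the network with all buffers at $k_0$. Attach to each user $y$ a copy $\wt B_n^y$ of $\wt B_n(v_y)$, driven by $A_n^y$ and the events $\{\eta_n^y>-\ln U(v_y,q_n)\}$. We claim that, for each fixed $n$,
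\[
 e_n=\Pb^0(B_n^0\ne\wt B_n^0)\to0,\qquad\delta\downarrow1.
\]
We have $e_0=0$ and
\[
 e_n\le e_{n-1}+\E^0\big[\min(1,|H_n^0+\ln U(v_0,q_n)|)\big].
\]
Assume $e_{n-1}\to0$, and let $\wt H_n^0$ be (\ref{eq:H}) computed from the activities of the copies. It suffices to show that $H_n^0-\wt H_n^0\to0$ and $\wt H_n^0\to-\ln U(v_0,q_n)$ in probability.

For $R\ge1$ consider the event that $r(y)\le|y|/2$ whenever $|y|\ge R$, and that no other user lies within distance $R$ of the origin. Its probability tends to one if first $\delta\downarrow1$ and then $R\to\infty$. On this event,
\[
 |H_n^0-\wt H_n^0|\le2^\beta T(\kappa+v_0^\delta)\sum_{|y|\ge R}|y|^{-\beta}\1_{\{B_{n-1}^y\ne\wt B_{n-1}^y\}},
\]
where the sum runs over users. By the mass transport principle, the mean of the sum is unchanged if the indicator is evaluated at link $0$ instead of link $y$. The variable $\sum_{|y|\ge R}|y|^{-\beta}$ has mean at most $c$ and variance at most $w$. So the sum has mean at most $\sqrt{e_{n-1}(c^2+w)}$, and $H_n^0-\wt H_n^0\to0$.

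Given $\BS$, the users $y\ne0$ with a busy copy form a Poisson process with intensity measure $w\,q_n(v_y)\,m(dy)$. We have $J\le\ln(1+T)$ and, uniformly in $1<\delta\le2$,
\[
 J(0,X(y))\sim T(\kappa+v_0^\delta)|y|^{-\beta},\qquad|y|\to\infty.
\]
Hence the conditional variance of $\wt H_n^0$ is $O(w)$. By the ergodic theorem, $\int_{|y|^d\le u}q_n(v_y)\,m(dy)\sim q_nu$ as $u\to\infty$. An integration by parts gives, for every $R>0$,
\[
 c(\delta-1)\int_{|y|\ge R}q_n(v_y)|y|^{-\beta}\,m(dy)\to cq_n.
\]
The conditional mean of $\wt H_n^0$ thus tends to $-\ln U(v_0,q_n)$, and the claim follows.

For $n\ge n_0$ and any $b$, the law $P_b(B_n^0\in\cdot\,)$ lies stochastically between the laws at time $n_0$ from empty and from full buffers. Comparing tail probabilities, its distance to $\nu(U(v_0,q^*))$ is at most $K$ times the sum of the distances for these two laws. By the first two paragraphs, the expectation of that sum tends to zero if first $\delta\downarrow1$ and then $n_0\to\infty$.
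\end{proof}

The typical buffer thus has the limit law
\[
 \bar\pi=\int_0^\infty\nu(U(v,q^*))\,e^{-v}\,dv,
\]
while the limit in \cite[Theorem 1]{KM2023} is a single $\nu(u)$. For $K\ge2$ the two cannot agree. The ratio $\nu_1(u)^2/(\nu_0(u)\nu_2(u))$ does not depend on $u$, and by the Cauchy-Schwarz inequality the corresponding ratio for $\bar\pi$ is strictly smaller. For power-law attenuation the hypothesis of Theorem~\ref{thm:mf} can be checked as follows.

\begin{proposition}
Let $\kappa=0$ and $K<\infty$. If $c<e^2s$, then $q=F(q)$ has a unique solution for all $p$ and $T$. If $c>e^2s$, then there are $p$ and $T$ for which it has at least three solutions.
\end{proposition}

\begin{proof}
The function $x\mapsto1-(1-p)\nu_0(e^{-x})$, $x>0$, increases from $p$ to $1$, so it is the distribution function of a variable $\Theta\ge0$. By (\ref{eq:balance}), $F(q)=\E[Y]$ with $Y=\exp\{-\Theta/(T(s+cq))\}$. Jensen's inequality gives
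\[
 F'(q)=\frac{c\,\E[Y\ln(1/Y)]}{s+cq}\le\frac{c\,F(q)\ln(1/F(q))}{s+cq}.
\]
Since $q\ln(1/q)\le q+e^{-2}$, the condition $c<e^2s$ yields $F'<1$ at every solution. So there is only one.

If $c>e^2s$, then $f(q)=(s+cq)\ln(1/q)$ has positive derivative at $q=e^{-2}$. Choose $0<q_1<q_2<1$ and $x$ with $f(q_1)<x<f(q_2)$. Put $T=\ln(1/p)/x$ and let $p\to0$. The formula for $\nu$ shows that $\Theta/\ln(1/p)\to1$ in probability, so $F(q)\to e^{-x/(s+cq)}$. For small $p$ we get $F(q_1)<q_1$ and $F(q_2)>q_2$. Together with $F(p)>p$ and $F(1)<1$, this gives three solutions.
\end{proof}

For $\kappa=0$ and $s>0$ we have $\gamma\to2c/s$ under (\ref{eq:scaling}). Hence for $c<s/2$ both theorems apply, and Theorem~\ref{thm:mf} describes the marginals of the unique stationary law. For $c>e^2s$, which includes the noiseless case, the multiple solutions suggest that some condition on the noise may be needed for ergodicity at all $p$ and $T$. We do not prove that the network then has several stationary laws.

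\end{document}
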